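# A logarithmic integrality gap for every compact linear formulation of capacitated graph partitioning

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the problem of splitting the $n$ nodes of a graph into clusters of bounded capacity, so that the edges between clusters have minimum total length. We study arbitrary linear relaxations of this problem, with any auxiliary variables, whose constraints do not depend on the edge lengths. We show that on an infinite family of graphs of maximum degree three, every such relaxation of polynomial size has integrality gap $\Omega(\log n)$. This remains true if the integer solution may exceed the capacity by any fixed factor $\nu$. For each fixed $\nu>1$ the bound is tight, and it is attained by the formulation with $O(nm)$ triangle inequalities of Nguyen, Minoux, Nguyen, Nguyen and Sirdey. On the same graphs, a constant gap requires $\exp(n^{\Omega(1)})$ inequalities. The lower bounds also hold on complete graphs for minimum bisection and uniform sparsest cut, so the Leighton–Rao relaxation is optimal, up to a constant factor, among those of polynomial size. The proof transfers Sherali–Adams solutions with short-range dependence to arbitrary linear programs without enlarging the instance.

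*Keywords:* Graph partitioning; Triangle inequality; Extended formulation; Integrality gap

## 1. Introduction

Let $G=(V,E)$ be a connected graph with $n$ nodes, $m$ edges and nonnegative edge lengths $l_e$. In the graph partitioning problem with set constraints (GPP-SC) of Nguyen et al. [1], a monotone set function specifies which clusters are admissible. One seeks a partition of $V$ into admissible clusters that minimizes the total length of the cut edges. Two special cases are singled out in [1].

(1) Under *knapsack constraints* (GPKC), the nodes have weights $w_v\ge 0$ and every cluster has weight at most $W$. This is the classical graph partitioning problem [2].

(2) Under *capacity constraints* (GPCC), the edges have capacities $t_e\ge0$, and the edges with at least one end in a given cluster have total capacity at most $T$. This case comes from SONET/SDH network design [3].

The Node–Node model for these problems has one variable for each pair of nodes. It is shown in [1] that $O(nm)$ of its triangle inequalities give the same bound as all of them. That paper closes by asking for further polyhedral results, and for a comparison with the Node–Cluster model. Many valid inequalities for GPKC are known [4–6]. The underlying question is how much strength can be gained, by any means, while the formulation stays compact.

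We answer this question for the worst case. The *$\nu$-gap* of a relaxation is the largest ratio, over all lengths, between the integer optimum with capacity multiplied by $\nu$ and the bound given by the relaxation. The $1$-gap is the usual integrality gap. Put

$$\gamma(n,s)=\max\left\{\frac{\log^2 n}{\log s},\ \sqrt{\frac{\log n}{\log\log s}}\right\}.$$

Our main result (Theorem 5.2) is that, for every fixed $\nu\ge1$, there are a constant $c>0$ and an infinite family of graphs of maximum degree three with the following property. For $n\le s\le\exp(n^c)$, every linear relaxation of GPKC or GPCC with at most $s$ inequalities has $\nu$-gap at least $c\,\gamma(n,s)$. The relaxation may depend in any way on the graph and on the cluster constraint, but not on the lengths.

For polynomial $s$ the bound is $\Omega(\log n)$. For fixed $\nu>1$, the formulation of [1] has $\nu$-gap $O(\log n)$, by an argument of Even et al. [8]. Hence no compact family of valid inequalities, no compact linearization of the Node–Cluster model and no other compact reformulation improves its worst-case $\nu$-gap by more than a constant factor.

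Earlier logarithmic lower bounds concern particular relaxations. Leighton and Rao [7] showed that the metric relaxation of uniform sparsest cut has gap $\Theta(\log n)$. Fernandez de la Vega and Kenyon-Mathieu [9] constructed Sherali–Adams solutions for max-cut on graphs of large girth. Charikar, Makarychev and Makarychev [10] obtained gaps of order $\log n/(r+\log\log n)$ and $\sqrt{\log n/(\log r+\log\log n)}$ for sparsest cut after $r$ Sherali–Adams rounds.

The study of arbitrary linear programs goes back to Yannakakis [11]. Chan et al. [12] and Kothari, Meka and Raghavendra [13] transferred Sherali–Adams bounds to arbitrary linear programs for constraint satisfaction problems. Braun, Pokutta and Roy [14] derived constant-factor bounds for sparsest cut and balanced separators when a demand graph is part of the instance. Brown-Cohen and Raghavendra [15] treated random constraint satisfaction problems. The recent method of Pelleriti and Pokutta [16] gives exponential size bounds, but it bounds semidefinite formulations as well. It therefore cannot give a logarithmic gap for uniform sparsest cut, where a compact semidefinite program has gap $O(\sqrt{\log n})$ [17]. To our knowledge, no logarithmic bound for arbitrary compact linear programs was known for the problems considered here.

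The transfer theorems of [12,13] hide a small hard instance among a much larger set of variables. This fails under a size constraint, because the hidden instance fits into one cluster and its optimum becomes zero. We prove instead a transfer theorem in which the instance occupies all the nodes. Its additional hypothesis is that each variable of the Sherali–Adams solution interacts with only a few others. We take from [12] the use of a random relabeling and the treatment of slack functions with high peaks. We take from [13,15] the idea of splitting a slack function into conjunctions times nearly uniform functions.

Section 2 defines relaxations and records the upper bound. Section 3 proves the transfer theorem. Section 4 constructs the Sherali–Adams solutions. Section 5 applies both to GPKC and GPCC, and then to a bounded number of clusters and to sparsest cut.

## 2. Linear relaxations for GPP-SC

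Fix $G$ and the cluster constraint. The *cut vector* of a partition is the vector $x\in\{0,1\}^E$ with $x_e=1$ exactly when $e$ joins two different clusters. A *relaxation of size $s$* is a polyhedron

$$P=\{(x,y):\ Ax+By\le b,\ \ A'x+B'y=b'\}$$

with $s$ inequalities, whose projection on the $x$ variables contains the cut vector of every feasible partition. The coefficients are arbitrary reals. Equations and auxiliary variables are not counted.

Write $\mathrm{LP}_P(l)=\inf\{l\cdot x:(x,y)\in P\}$. Let $\mathrm{OPT}_\nu(l)$ be the integer optimum when $W$ or $T$ is multiplied by $\nu\ge1$. The *$\nu$-gap* of $P$ is the least $\alpha\ge0$ such that $\mathrm{OPT}_\nu(l)\le\alpha\,\mathrm{LP}_P(l)$ for all $l\ge0$. It is infinite if there is no such $\alpha$.

The reduced relaxation $(\overline{\mathrm{RIP}})$ of [1] has variables $x_{uv}\in[0,1]$ for all pairs, with $x_{uu}=0$. It imposes the triangle inequalities on the triples that contain an edge of $G$. For every node $u$ it also imposes

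$$\sum_{v\in V}w_v(1-x_{uv})\le W\tag{1}$$

in the case of GPKC. In the case of GPCC it imposes a linearization that includes

$$\sum_{vv'\in E}t_{vv'}(1-y_{uvv'})\le T,\qquad y_{uvv'}\le\min\{x_{uv},x_{uv'}\}.\tag{2}$$

Its size is $O(nm)$ in both cases. The following proposition is essentially contained in [8].

**Proposition 2.1.** *For fixed $\nu>1$, the $\nu$-gap of $(\overline{\mathrm{RIP}})$ is $O(\log n)$ for both GPKC and GPCC.*

**Proof.** Let $x$ be feasible, and let $d$ be the shortest-path distance in $G$ with respect to $x$. By [1, Proposition 3.2], $x_{uv}\le d(u,v)$ for all $u,v$. Put $\rho=1-1/\nu$. Region growing [7,18] gives a partition of cost $O(\rho^{-1}\log n)\,l\cdot x$ in which each cluster $C$ lies within distance $\rho$ of some node $u$. By (1), $(1-\rho)w(C)\le W$. In (2), $y_{uvv'}\le\rho$ for every edge $vv'$ with an end in $C$, so these edges have total capacity at most $T/(1-\rho)$. Since $1/(1-\rho)=\nu$, the result follows. □

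## 3. From local distributions to arbitrary linear programs

For $S\subseteq[N]=\{1,\dots,N\}$, let $\chi_S(z)=\prod_{i\in S}z_i$. For $f:\{\pm1\}^N\to\mathbb R$, let $\hat f(S)=\mathbb E[f\chi_S]$. Expectations and norms refer to the uniform distribution. A *density* is a nonnegative function of mean $1$. We use the two standard forms of the hypercontractive inequality [19, Chapter 9]:

$$\sum_S\rho^{|S|}\hat f(S)^2\le\|f\|_{1+\rho}^2\quad(0<\rho\le1),\qquad \|f\|_t^2\le\sum_S(t-1)^{|S|}\hat f(S)^2\quad(t\ge2).\tag{3}$$

A *local family of order $r$* consists of a distribution $\mu_Q$ on $\{\pm1\}^Q$ for each $Q\subseteq[N]$ with $|Q|\le r$, consistent under taking marginals. Write $\mu(S)$ for the expectation of $\chi_S$ under $\mu_S$, and define

$$\tilde{\mathbb E}f=\sum_{|S|\le r}\mu(S)\hat f(S).$$

If $f$ depends only on the coordinates in $Q$ and $|Q|\le r$, then $\tilde{\mathbb E}f$ is the expectation of $f$ under $\mu_Q$. A graph $\Gamma$ on $[N]$ is a *range graph* of the family if $\mu(S)=0$ whenever $|S|\le r$ and $\Gamma[S]$ has an isolated node.

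A *relabeling* is a pair $g=(\pi,\tau)$, where $\pi$ is a permutation of $[N]$ and $\tau\in\{\pm1\}^N$. Put $f^g(\sigma)=f(z)$, where $z_{\pi(i)}=\tau_i\sigma_i$. The variables $\sigma_i=\tau_iz_{\pi(i)}$ again form a local family, with functional

$$\tilde{\mathbb E}^gp=\sum_{|S|\le r}\chi_S(\tau)\,\mu(\pi(S))\,\hat p(S).$$

We have

$$\tilde{\mathbb E}^gf^g=\tilde{\mathbb E}f,\qquad |\tilde{\mathbb E}^gp|\le N^{2r}\,\mathbb Ep\quad\text{for all }p\ge0.\tag{4}$$

The inequality holds because the sum has at most $N^{2r}$ terms and $|\hat p(S)|\le\mathbb Ep$.

*Throughout this section, $N$ exceeds a suitable absolute constant, $r$ is even with $2\le r\le N^{1/30}$, and we fix a local family of order $r$ with a range graph $\Gamma$ of maximum degree at most $N^{1/4}$.* We set

$$M=N^{3r},\qquad K=\ln(M^2),\qquad \Lambda=N^{1/10}.$$

The main lemma says that a fixed density without high peaks is almost never able to detect that the relabeled family is not a true distribution.

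**Lemma 3.1.** *Let $p$ be a density with $\max p\le M$. For a uniformly random relabeling $g$,*

$$\Pr\big[\tilde{\mathbb E}^gp<-4N^{-1/40}\big]\le2N^{-r/10}.$$

To prove the lemma we split the cube into subcubes, in a way that depends on $\pi$ but not on $\tau$.

A subcube $\alpha$ fixes the coordinates in a set $U_\alpha$. Let $b_\alpha$ be the mean of $p$ on $\alpha$, and call $\alpha$ *light* if $b_\alpha\le1/M$. If $\alpha$ is not light, let $p_\alpha$ be the restriction of $p/b_\alpha$ to $\alpha$, viewed as a function of the free coordinates. It is a density bounded by $e^K$, so $\mathbb Ep_\alpha^{1+1/K}\le e$. By (3),

$$\sum_JK^{-|J|}\hat p_\alpha(J)^2\le e^2.\tag{5}$$

Now fix $\pi$. A set $J$ of free coordinates is *attached* to $\alpha$ if every node of $\pi(J)$ has a $\Gamma$-neighbor in $\pi(U_\alpha\cup J)$. Call $\alpha$ *quiet* if it is light, or if

$$\sum_{J\text{ attached},\ |J|=k}\hat p_\alpha(J)^2\le\Lambda^{-k}\qquad\text{for }k=1,\dots,r.\tag{6}$$

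**Proposition 3.2.** *For all but a fraction $N^{-r/10}$ of the permutations $\pi$, the cube has a partition into quiet subcubes that each fix at most $r/2$ coordinates.*

**Proof.** Given $\pi$, call a subcube *bad* if it has no partition into quiet subcubes that each fix at most $r/2$ coordinates in total. Every $\alpha$ with $|U_\alpha|>r/2$ is bad. If $\alpha$ is bad and $|U_\alpha|\le r/2$, then $\alpha$ is not quiet. Moreover, for every set $J$ of free coordinates, at least one of the $2^{|J|}$ ways of fixing $J$ gives a bad subcube.

Consider the following random process, which does not depend on $\pi$. At a subcube $\alpha$, stop if $|U_\alpha|>r/2$. Otherwise, abort if $\alpha$ is light. If it is not light, choose a set $J$ of free coordinates with $1\le|J|\le r$, giving $J$ probability $e^{-2}K^{-|J|}\hat p_\alpha(J)^2$, and abort with the remaining probability. This is possible by (5). Then fix the coordinates in $J$ uniformly at random and repeat.

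Put $\Theta=2e^2K\Lambda$. Given $\pi$, a run has *score* $0$ if it aborts, or if some chosen set is not attached to the subcube at which it was chosen. Otherwise its score is $\Theta^u$, where $u$ is the number of coordinates fixed during the run. Let $\Phi_\pi(\alpha)$ be the expected score of a run started at $\alpha$.

We claim that $\Phi_\pi(\alpha)\ge1$ for every bad $\alpha$, and argue by downward induction on $|U_\alpha|$. If $|U_\alpha|>r/2$, the score is $1$. Otherwise $\alpha$ is not light and (6) fails for some $k$. Keep only the runs that first choose an attached set of size $k$ and then move to a bad subcube. By induction,

$$\Phi_\pi(\alpha)\ge e^{-2}K^{-k}\cdot\Lambda^{-k}\cdot2^{-k}\cdot\Theta^k=e^{2k-2}\ge1.$$

This proves the claim. It remains to bound the average over $\pi$ of $\Phi_\pi$ at the whole cube.

Fix a run started at the whole cube that does not abort. It fixes a set $U$ of size $u$, with $r/2<u\le3r/2$. Its score is nonzero only if $\Gamma[\pi(U)]$ has no isolated node. In that case there is a rooted forest on $U$, with at least $u/2$ edges, that $\pi$ maps into $\Gamma$.

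There are at most $u^u$ rooted forests on $U$. For a given forest, reveal the values of $\pi$ with parents before children. Each child is mapped next to its parent with conditional probability at most $N^{1/4}/(N-u)\le2N^{-3/4}$. The average score of the run over $\pi$ is therefore at most

$$\Theta^uu^u\big(2N^{-3/4}\big)^{u/2}=\big(2\Theta^2u^2N^{-3/4}\big)^{u/2}.$$

Here

$$2\Theta^2u^2N^{-3/4}=O\big(r^4N^{-11/20}\ln^2N\big)=O\big(N^{-5/12}\ln^2N\big),$$

which is at most $N^{-2/5}$ for large $N$. So the average score is at most $N^{-u/5}\le N^{-r/10}$. By the claim, the whole cube is bad for at most this fraction of the permutations. □

**Proof of Lemma 3.1.** Fix a permutation $\pi$ for which Proposition 3.2 gives a partition, and let $\tau$ be uniformly random. Write $p=\sum_\alpha\mathbf 1_\alpha\,p$, where $\alpha$ ranges over the partition. There are at most $2^{r/2}$ parts. Since $\sum_\alpha2^{-|U_\alpha|}b_\alpha=1$, we also have

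$$\sum_\alpha b_\alpha\le2^{r/2}.\tag{7}$$

By (4), the light parts together contribute at least $-N^{2r}/M=-N^{-r}$ to $\tilde{\mathbb E}^gp$.

Consider a part $\alpha$ that is not light. Put $U=U_\alpha$, and condition on the coordinates of $\tau$ in $U$. For a set $J$ of free coordinates, expanding $\mathbf 1_\alpha$ gives $\tilde{\mathbb E}^g[\mathbf 1_\alpha\chi_J]=c_J\,\chi_J(\tau)$, where

$$c_J=2^{-|U|}\sum_{S\subseteq U,\ |S|+|J|\le r}\chi_S(\alpha)\,\chi_S(\tau)\,\mu(\pi(S\cup J)).$$

These numbers do not depend on the remaining coordinates of $\tau$. They have three properties.

- We have $c_J=0$ if $|J|>r$. We also have $c_J=0$ if $J$ is not attached, because then each $\Gamma[\pi(S\cup J)]$ has an isolated node.
- We always have $|c_J|\le1$.
- If $|J|\le r/2$, then $|c_J|\le c_\emptyset$. Indeed, $|U\cup J|\le r$, so $\tilde{\mathbb E}^g[\mathbf 1_\alpha\chi_J]$ is an expectation under a true distribution in which $\alpha$ has probability $c_\emptyset$.

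We can now write

$$\tilde{\mathbb E}^g[\mathbf 1_\alpha\,p]=b_\alpha\big(c_\emptyset+R_1(\tau)+R_2(\tau)\big),$$

where $R_1$ is the sum of $\hat p_\alpha(J)c_J\chi_J(\tau)$ over $1\le|J|\le r/2$, and $R_2$ is the same sum over $r/2<|J|\le r$.

Take $t=r\log_2N$. For large $N$ we have $t/\Lambda\le N^{-1/20}$. By (3), (6) and the three properties,

$$\|R_1\|_t^2\le c_\emptyset^2\sum_{k\ge1}N^{-k/20}\le\frac{c_\emptyset^2}{4},\qquad\|R_2\|_t^2\le\sum_{k>r/2}N^{-k/20}\le2N^{-(r+2)/40}.$$

By Markov's inequality, $|R_i|>2\|R_i\|_t$ has probability at most $2^{-t}=N^{-r}$. Hence, except with probability $2N^{-r}$, we have $c_\emptyset+R_1\ge0$ and

$$\tilde{\mathbb E}^g[\mathbf 1_\alpha\,p]\ge-3b_\alpha N^{-(r+2)/80}.$$

This holds for all non-light parts simultaneously, except with probability $2^{r/2+1}N^{-r}\le N^{-r/10}$. In that case (7) gives

$$\tilde{\mathbb E}^gp\ge-3\cdot2^{r/2}N^{-(r+2)/80}-N^{-r}\ge-4N^{-1/40}.$$

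Adding the probability that $\pi$ is exceptional completes the proof. □

The main result of this section follows.

**Theorem 3.3.** *Let $f:\{\pm1\}^N\to[0,1]$. Suppose that there are nonnegative functions $p_1,\dots,p_s$, with $2s<N^{r/10}$, such that $f^g$ is a nonnegative combination of them for every relabeling $g$. Then $\tilde{\mathbb E}f\ge-5N^{-1/40}$.*

**Proof.** We may assume that each $p_i$ is a density. By Lemma 3.1 and a union bound, there is a relabeling $g$ such that $\tilde{\mathbb E}^gp_i\ge-4N^{-1/40}$ for all $i$ with $\max p_i\le M$.

Write $f^g=\sum_i\lambda_ip_i$ with $\lambda_i\ge0$. Taking means gives $\sum_i\lambda_i\le1$. If $\max p_i>M$, then $\lambda_i\le1/M$, because $\lambda_ip_i\le f^g\le1$. By (4),

$$\tilde{\mathbb E}f=\tilde{\mathbb E}^gf^g\ge-4N^{-1/40}-sN^{2r}/M\ge-5N^{-1/40}.\qquad\square$$

## 4. Local distributions on an expander

For $z\in\{\pm1\}^N$, let $S_z=\{(i,z_i):i\in[N]\}$. This set contains exactly half of $[N]\times\{\pm1\}$. Given a graph $H$ on $[N]\times\{\pm1\}$, let $\kappa(z)$ be the fraction of its edges with exactly one end in $S_z$. Put

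$$L=\left\lfloor\tfrac1{10}\log_5N\right\rfloor,\qquad\varepsilon_r=\min\left\{\frac{8r}{L},\ 2\sqrt{\frac{\ln(2rL)}{L}}\right\}.$$

**Lemma 4.1.** *For infinitely many $N$ there is a $6$-regular graph $H$ on $[N]\times\{\pm1\}$ with the following properties.*

(1) *The second smallest eigenvalue of its Laplacian is greater than $1$.*

(2) *For every even $r\ge2$ there is a local family of order $r$, with a range graph of maximum degree at most $N^{1/4}$, such that $\tilde{\mathbb E}\kappa\le\varepsilon_r$.*

We first construct $H$. For infinitely many $N$, there is a $6$-regular graph $F$ on $[N]$ with girth at least $\frac12\log_5N$ and second largest adjacency eigenvalue at most $2\sqrt5$ [20]. Every $6$-regular graph has a $2$-lift whose new eigenvalues are all at most $2\sqrt5$ [21]. Let $H$ be such a lift of $F$, with $(i,1)$ and $(i,-1)$ lying over $i$. Property (1) holds because $6-2\sqrt5>1$.

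For $a=(i,\epsilon)$, write $\bar a=(i,-\epsilon)$. The map $a\mapsto\bar a$ is an automorphism of $H$. A cycle of $H$, or a shortest path from $a$ to $\bar a$, projects to a closed walk in $F$ without backtracking. Hence the girth of $H$ and all the distances $d_H(a,\bar a)$ are at least $5L$.

Let $\Gamma$ join the pairs of distinct nodes at distance at most $L$ in $F$. Its maximum degree is at most $2\cdot5^L\le N^{1/4}$.

A *local field* on $H$ is a consistent family of laws of real random vectors $(Y_a)_{a\in Q}$, for $Q\subseteq V(H)$ with $|Q|\le2r$, satisfying two conditions:

- all $Y_a$ have the same continuous law;
- if $a\in Q$ is at distance more than $L$ from the rest of $Q$, then $Y_a$ is independent of the remaining coordinates.

A local field defines a local family of order $r$ by

$$z_i=\operatorname{sign}\big(Y_{(i,1)}-Y_{(i,-1)}\big).$$

If $i$ is isolated in $\Gamma[S]$, then $z_i$ is uniform and independent of the other coordinates in $S$. So $\Gamma$ is a range graph. Moreover, $a\in S_z$ exactly when $Y_a>Y_{\bar a}$. As $r\ge2$, the value $\tilde{\mathbb E}\kappa$ is the average over the edges $ab$ of

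$$\Pr\big[\operatorname{sign}(Y_a-Y_{\bar a})\ne\operatorname{sign}(Y_b-Y_{\bar b})\big].\tag{8}$$

We construct one field for each term of $\varepsilon_r$. The first needs an inclusion–exclusion inequality. Write $\nabla h(x)=h(x)-h(x+1)$, and call $h:\mathbb Z_+\to\mathbb R$ *$k$-monotone* if $\nabla^ih\ge0$ for $0\le i\le k$.

**Proposition 4.2.** *Let $h$ be $k$-monotone, let $x\in\mathbb Z_+$, and let $A_1,\dots,A_k$ be finite sets. With $A_J=\bigcup_{i\in J}A_i$,*

$$\sum_{J\subseteq[k]}(-1)^{|J|}\,h(x+|A_J|)\ge0.$$

**Proof.** We use induction on $k$, the case $k=0$ being clear. Write $A_k=\{e_1,\dots,e_p\}$ and $D_i=\{e_1,\dots,e_{i-1}\}$. For $J\subseteq[k-1]$, adding the elements of $A_k$ one at a time gives

$$h(x+|A_J|)-h(x+|A_J\cup A_k|)=\sum_{i:\ e_i\notin A_J}\nabla h\big(x+i-1+|A_J\setminus D_i|\big).$$

Multiply by $(-1)^{|J|}$ and sum over $J$. For fixed $i$, the set $J$ ranges over all subsets of $\{j<k:e_i\notin A_j\}$. The resulting sum has the form in the statement, with the $(k-1)$-monotone function $\nabla h$ and at most $k-1$ sets $A_j\setminus D_i$. It is nonnegative by induction. □

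**Proposition 4.3.** *There is a local field for which (8) is at most $8r/L$ on every edge.*

**Proof.** Let $h(x)=\max\{0,1-x/L\}^{2r}$. Its first $2r-1$ derivatives are continuous and alternate in sign, so $h$ is $(2r-1)$-monotone. For a nonempty set $S\subseteq V(H)$, let $\operatorname{st}(S)$ be the least number of edges of a connected subgraph containing $S$. For $\emptyset\ne S\subseteq Q$ with $|Q|\le2r$, define

$$\beta_Q(S)=\sum_{J\subseteq Q\setminus S}(-1)^{|J|}\,h\big(\operatorname{st}(S\cup J)\big).$$

We first show that $\beta_Q(S)\ge0$. If $\operatorname{st}(S)\ge L$, all terms vanish. Otherwise fix $a\in S$. The ball of radius $L$ around $a$ contains $S$ and induces a tree. Terms in which $J$ is not contained in this ball vanish.

For a subset $X$ of the ball with $a\in X$, let $\operatorname{st}'(X)$ be the number of edges in the union of the tree paths from $a$ to $X$. Then $\operatorname{st}(X)\le\operatorname{st}'(X)$. Equality holds if $\operatorname{st}(X)<L$, since a smallest connected subgraph then stays inside the ball. Thus $h(\operatorname{st}(X))=h(\operatorname{st}'(X))$.

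For each $b\in Q\setminus S$ in the ball, let $A_b$ consist of the edges of the tree path from $a$ to $b$ that lie on no tree path from $a$ to $S$. Then $\operatorname{st}'(S\cup J)=\operatorname{st}'(S)+|A_J|$. There are at most $2r-1$ such nodes $b$, so Proposition 4.2 gives $\beta_Q(S)\ge0$.

Now let $\xi_S$, for $\emptyset\ne S\subseteq Q$, be independent exponential variables of rates $\beta_Q(S)$, with $\xi_S=\infty$ when the rate is zero. Put

$$Y_a=\min\{\xi_S:a\in S\}.$$

This is a Marshall–Olkin distribution [22]. For $b\in Q\setminus S$, the definition gives

$$\beta_{Q\setminus\{b\}}(S)=\beta_Q(S)+\beta_Q(S\cup\{b\}).$$

Since rates add under minima, the laws are consistent. Taking $Q=\{a\}$ shows that each $Y_a$ is exponential of rate $1$. A set containing two nodes at distance more than $L$ has rate zero, which gives the required independence.

Finally, let $Q=\{a,b\}$ be an edge. The set $Q$ has rate $h(1)$ and each singleton has rate $1-h(1)$. Therefore

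$$\Pr[Y_a\ne Y_b]=\frac{2(1-h(1))}{2-h(1)}\le\frac{4r}{L}.$$

The same bound holds for the edge $\bar a\bar b$. The event in (8) requires $Y_a\ne Y_b$ or $Y_{\bar a}\ne Y_{\bar b}$. □

The second field adapts the Gaussian construction of [10], with covariances truncated at distance $L$.

**Proposition 4.4.** *Let $\eta=4\ln(2rL)/L$. If $\eta<1$, there is a local field for which (8) is at most $\sqrt\eta$ on every edge.*

**Proof.** Put $\Sigma_{ab}=(1-\eta)^{d_H(a,b)}$ if $d_H(a,b)\le L$, and $\Sigma_{ab}=0$ otherwise. We show that $\Sigma+\eta I$ is positive semidefinite on every set $Q$ with $|Q|\le2r$.

By the girth bound, any path of length at most $2L$ is the unique shortest path between its ends. Keep each edge of $H$ independently with probability $1-\eta$. For $a,b\in Q$, let $Z_{ab}=1$ if $a$ and $b$ are joined by a kept path of length at most $L$, and let $Z_{ab}=0$ otherwise. Then $\mathbb EZ$ is the restriction of $\Sigma$ to $Q$.

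If the relation defined by $Z$ is not transitive, two nodes of $Q$ are joined by a kept path whose length lies in $(L,2L]$. This has probability at most $(2r)^2(1-\eta)^L$. If the relation is transitive, it is an equivalence relation and $Z$ is positive semidefinite. In every case $\|Z\|\le2r$. So the least eigenvalue of $\mathbb EZ$ is at least

$$-(2r)^3(1-\eta)^L\ge-(2r)^3(2rL)^{-4}\ge-\eta.$$

Let $(Y_a)_{a\in Q}$ be centered Gaussian with covariance $\Sigma+\eta I$. These laws form a local field. For an edge $ab$, the variables $Y_a-Y_{\bar a}$ and $Y_b-Y_{\bar b}$ have variance $2(1+\eta)$ and covariance $2(1-\eta)$. Their correlation is at least $1-2\eta$, so their signs differ with probability at most $\pi^{-1}\arccos(1-2\eta)\le\sqrt\eta$. □

**Proof of Lemma 4.1.** Property (1) was shown above. For property (2), use the better of the two fields. If $\eta\ge1$, the field of Proposition 4.3 suffices, since $\tilde{\mathbb E}\kappa\le1\le\sqrt\eta$. □

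## 5. Applications to special cases of GPP-SC

### 5.1. Knapsack constraints on complete graphs

For a set $C$ of nodes, let $\delta(C)$ be the set of edges with exactly one end in $C$.

**Theorem 5.1.** *Let $q=2^j$ with $j\ge1$. There are constants $c_1,c_2>0$, depending only on $q$, and infinitely many multiples $n$ of $q$, for which the following holds. Let $n\le s\le\exp(n^{c_1})$. Let $P$ be a polyhedron with at most $s$ inequalities whose projection contains the cut vectors of all partitions of $K_n$ into $q$ clusters of equal size. Then there is a $0/1$ length vector $l$ such that*

$$l(\delta(C))\ge\frac{|C|(n-|C|)}{n}\quad\text{for every node set }C,\qquad\mathrm{LP}_P(l)\le\frac{c_2\,n}{\gamma(n,s)}.\tag{9}$$

*In particular, for $1\le\nu<q$, every relaxation of size at most $s$ of GPKC on $K_n$, with unit weights and $W=n/q$, has $\nu$-gap at least $(1-\nu/q)\,\gamma(n,s)/(2c_2)$.*

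**Proof.** Take a large $N$ and the graph $H$ from Lemma 4.1. Let the node set of $K_n$ be $([N]\times\{\pm1\})^j$, so that $n=(2N)^j$.

Let $r$ be the least even integer with $N^{r/10}>2(s+1)$. Then $r=O(\log s/\log N)$. With $c_1=1/(80j)$, we have $r\le N^{1/30}$ for large $N$. Also $rL=O(\log s)$, and hence

$$\varepsilon_r=O\big(1/\gamma(n,s)\big).\tag{10}$$

For $\sigma\in\{\pm1\}^N$, group the nodes $(a_1,\dots,a_j)$ according to the set of indices $i$ with $a_i\in S_\sigma$. This gives $q$ clusters of equal size. Let $x^\sigma$ be the cut vector of this partition, and choose $y^\sigma$ with $(x^\sigma,y^\sigma)\in P$. The slacks of the inequalities of $P$ at these points are nonnegative functions of $\sigma$. Together with the constant function $1$, they form a family of at most $s+1$ functions.

For a relabeling $g=(\pi,\tau)$, let $H^g$ be the preimage of $H$ under the map $(i,\epsilon)\mapsto(\pi(i),\tau_i\epsilon)$. The set $S_\sigma$ cuts a fraction $\kappa^g(\sigma)$ of the edges of $H^g$. Let $l^g$ be the incidence vector of the $j$-th Cartesian power of $H^g$. This graph has $3jn$ edges. Each of them changes one coordinate along an edge of $H^g$, so

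$$l^g\cdot x^\sigma=3jn\,\kappa^g(\sigma).$$

Taking a Cartesian power preserves the second smallest Laplacian eigenvalue. By Lemma 4.1(1), every $l^g$ therefore satisfies the first condition in (9).

Suppose that $\mathrm{LP}_P(l^g)\ge6jn\,\varepsilon_r$ for every $g$, and put $f=\kappa-2\varepsilon_r$. By linear programming duality, the affine function $l^g\cdot x/(3jn)-2\varepsilon_r$ coincides on $P$ with a nonnegative constant plus a nonnegative combination of the slacks. Evaluating at the points $(x^\sigma,y^\sigma)$ shows that $f^g$ is a nonnegative combination of the functions in our family. In particular $0\le f\le1$.

Apply Theorem 3.3 with the local family of Lemma 4.1(2). It gives $\tilde{\mathbb E}f\ge-5N^{-1/40}$. On the other hand, $\tilde{\mathbb E}f\le-\varepsilon_r\le-1/L$. This is a contradiction for large $N$. Hence $\mathrm{LP}_P(l^g)<6jn\,\varepsilon_r$ for some $g$, and (10) gives (9).

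Finally, a partition into clusters of size at most $\nu n/q$ has length

$$\frac12\sum_Cl(\delta(C))\ge\frac n2\Big(1-\frac\nu q\Big).\tag{11}$$

This proves the last assertion. □

### 5.2. Knapsack and capacity constraints on sparse graphs

We can now prove the result announced in the introduction.

**Theorem 5.2.** *Fix $\nu\ge1$. There is a constant $c>0$ such that, for infinitely many $n$, some connected $n$-node graph of maximum degree three carries a GPKC constraint with unit weights and a GPCC constraint with $0/1$ edge capacities having the following property. For $n\le s\le\exp(n^c)$, every relaxation of size at most $s$ of either problem has $\nu$-gap at least $c\,\gamma(n,s)$.*

**Proof.** Choose a power of two $q\ge2\nu$, and let $n_0$ be one of the orders in Theorem 5.1. Replace each node $u$ of $K_{n_0}$ by a path on the $n_0-1$ nodes $(u,v)$, $v\ne u$. For each pair $u\ne v$, add a *link* joining $(u,v)$ to $(v,u)$. The resulting graph has maximum degree three and $n=n_0(n_0-1)$ nodes. Its links correspond to the edges of $K_{n_0}$.

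For GPKC, take unit weights and $W=n/q$. For GPCC, give capacity $1$ to path edges and $0$ to links, and take $T=(n_0-2)n_0/q$. In both problems, a union of whole paths is admissible exactly when it has at most $n_0/q$ paths. After the capacity is multiplied by $\nu$, this limit becomes $\nu n_0/q$.

Let $P$ be a relaxation of size at most $s$ of either problem. Add the equations $x_e=0$ for all path edges. The resulting polyhedron $P'$, with the links as its original variables, satisfies the hypothesis of Theorem 5.1 provided $c\le c_1/2$. Let $l$ be the length vector given by that theorem. Extend it to $l'$ by giving length $n_0$ to every path edge. Then

$$\mathrm{LP}_P(l')\le\mathrm{LP}_{P'}(l)\le c_2n_0/\gamma(n_0,s).$$

Consider a partition that is feasible for the enlarged capacity. If it cuts a path edge, its length is at least $n_0$. Otherwise it is a partition of $K_{n_0}$ into clusters of size at most $\nu n_0/q$, and its length is at least $n_0/4$ by (11). Thus $\mathrm{OPT}_\nu(l')\ge n_0/4$. Since $\gamma(n,s)\le4\gamma(n_0,s)$, the theorem follows. □

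**Corollary 5.3.** *Fix $\nu>1$. For GPKC and for GPCC, the best worst-case $\nu$-gap of a family of relaxations of polynomial size has order $\log n$, and $(\overline{\mathrm{RIP}})$ attains this order. For every fixed $\nu\ge1$, a family of relaxations with bounded $\nu$-gap has size $\exp(n^{\Omega(1)})$ on infinitely many graphs of maximum degree three.*

**Proof.** We have $\gamma(n,n^d)\ge(\log n)/d$ and $\gamma(n,\exp(n^\theta))\ge\theta^{-1/2}$. Apply Theorem 5.2, with $\theta$ a sufficiently small constant for the second assertion, together with Proposition 2.1. □

### 5.3. Bounded number of clusters and sparsest cut

Theorem 5.1 asks the polyhedron to contain only partitions into $q$ equal clusters. Its lower bound therefore persists when the number of clusters is limited to any $k\ge q$, as in [1, Section 4]. The case $k=q=2$ is minimum bisection. There the bound holds even against solutions whose larger side contains a fixed fraction, less than one, of the nodes.

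For uniform sparsest cut, a relaxation is a polyhedral cone whose projection contains all cut vectors $\delta(C)$ of $K_n$. Its bound is the minimum of $l\cdot x$ over this cone subject to $\sum_{u<v}x_{uv}=1$. This is compared with $\min_C l(\delta(C))/(|C|(n-|C|))$.

**Corollary 5.4.** *There is an absolute constant $c>0$ such that, for infinitely many $n$ and all $s$ with $n\le s\le\exp(n^c)$, every relaxation of uniform sparsest cut on $K_n$ with at most $s$ inequalities has gap at least $c\,\gamma(n,s)$.*

**Proof.** Intersect the cone with the hyperplane $\sum_{u<v}x_{uv}=n^2/4$, which contains every bisection, and apply Theorem 5.1 with $q=2$. By (9), the true optimum is at least $1/n$, whereas the bound of the relaxation is at most $4c_2/(n\,\gamma(n,s))$. □

Thus the gap $O(\log n)$ of Leighton and Rao [7] is optimal among linear relaxations of polynomial size. Matching the semidefinite gap $O(\sqrt{\log n})$ of [17] requires $n^{\Omega(\sqrt{\log n})}$ linear inequalities.

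## 6. Conclusions and perspectives

For GPKC and GPCC with any fixed capacity tolerance $\nu>1$, the reduced Node–Node formulation has the best worst-case gap of any compact linear formulation, up to a constant factor. For exact capacities we have proved the same lower bound, but Proposition 2.1 gives no matching upper bound.

The results are asymptotic, and they concern formulations that are fixed before the lengths are known. They do not rule out gains on particular instances. Nor do they apply to cutting planes selected for a given objective from a very large family. The graphs in Theorem 5.2 contain large complete minors, so the theorem says nothing about planar graphs.

The exact trade-off at superpolynomial size remains open. In particular, we do not know whether the square root in $\gamma(n,s)$ can be removed. By Theorem 3.3, it would suffice to construct a local field in Section 4 for which (8) is $O(\log(rL)/L)$.

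## References

[1] D.P. Nguyen, M. Minoux, V.H. Nguyen, T.H. Nguyen, R. Sirdey, Improved compact formulations for a wide class of graph partitioning problems in sparse graphs, Discrete Optim. 25 (2017) 175–188.

[2] M.R. Garey, D.S. Johnson, Computers and Intractability, W.H. Freeman, 1979.

[3] P. Bonami, V.H. Nguyen, M. Klein, M. Minoux, On the solution of a graph partitioning problem under capacity constraints, in: ISCO, Lecture Notes in Computer Science 7422, Springer, 2012, pp. 285–296.

[4] C.E. Ferreira, A. Martin, C.C. de Souza, R. Weismantel, L.A. Wolsey, Formulations and valid inequalities for the node capacitated graph partitioning problem, Math. Program. 74 (1996) 247–266.

[5] M.M. Sørensen, Facet-defining inequalities for the simple graph partitioning polytope, Discrete Optim. 4 (2007) 221–231.

[6] M. Labbé, F.A. Özsoy, Size-constrained graph partitioning polytopes, Discrete Math. 310 (2010) 3473–3493.

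[7] T. Leighton, S. Rao, Multicommodity max-flow min-cut theorems and their use in designing approximation algorithms, J. ACM 46 (1999) 787–832.

[8] G. Even, J. Naor, S. Rao, B. Schieber, Fast approximate graph partitioning algorithms, SIAM J. Comput. 28 (1999) 2187–2214.

[9] W. Fernandez de la Vega, C. Kenyon-Mathieu, Linear programming relaxations of maxcut, in: Proc. SODA, 2007.

[10] M. Charikar, K. Makarychev, Y. Makarychev, Integrality gaps for Sherali–Adams relaxations, in: Proc. STOC, 2009.

[11] M. Yannakakis, Expressing combinatorial optimization problems by linear programs, J. Comput. System Sci. 43 (1991) 441–466.

[12] S.O. Chan, J.R. Lee, P. Raghavendra, D. Steurer, Approximate constraint satisfaction requires large LP relaxations, J. ACM 63 (2016), Article 34.

[13] P.K. Kothari, R. Meka, P. Raghavendra, Approximating rectangles by juntas and weakly-exponential lower bounds for LP relaxations of CSPs, in: Proc. STOC, 2017.

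[14] G. Braun, S. Pokutta, A. Roy, Strong reductions for extended formulations, Math. Program. 172 (2018) 591–620.

[15] J. Brown-Cohen, P. Raghavendra, Extended formulation lower bounds for refuting random CSPs, in: Proc. SODA, 2020.

[16] N. Pelleriti, S. Pokutta, Exponential lower bounds for linear and semidefinite formulations and their approximations via bounded independence, arXiv:2612.35578, 2026.

[17] S. Arora, S. Rao, U. Vazirani, Expander flows, geometric embeddings and graph partitioning, J. ACM 56 (2009), Article 5.

[18] N. Garg, V.V. Vazirani, M. Yannakakis, Approximate max-flow min-(multi)cut theorems and their applications, SIAM J. Comput. 25 (1996) 235–251.

[19] R. O'Donnell, Analysis of Boolean Functions, Cambridge University Press, 2014.

[20] A. Lubotzky, R. Phillips, P. Sarnak, Ramanujan graphs, Combinatorica 8 (1988) 261–277.

[21] A.W. Marcus, D.A. Spielman, N. Srivastava, Interlacing families I: Bipartite Ramanujan graphs of all degrees, Ann. of Math. 182 (2015) 307–325.

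[22] A.W. Marshall, I. Olkin, A multivariate exponential distribution, J. Amer. Statist. Assoc. 62 (1967) 30–44.
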